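# STABILITY BRINGS MONOGAMY TO SMOOTH, TWISTED MARRIAGE MARKETS

Claude

*Autonomous unpublished manuscript*

In a continuum of men and women, a matching may divide the people of one type among spouses of many types. This paper shows that a stable matching without transfers does not, provided that types have densities, all marriages are acceptable, and utilities are smooth, non-satiated and satisfy an ordinal twist condition. For nondegenerate $C^2$ utilities the twist condition is also necessary. Under the first set of hypotheses, the stable matchings are exactly the extreme points of Vande Vate's linear inequalities, and for all but countably many sex ratios these inequalities have only one solution.

stable matching * linear programming * optimal transport

## 1. Introduction

Dantzig [10] read the integrality of the assignment polytope as an argument for monogamy: society gains nothing by dividing a person among several spouses. Vande Vate [21] added linear inequalities expressing stability in the sense of Gale and Shapley [13], and proved that the extreme points remain integral.

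A large market is more naturally described by two densities of multidimensional types. Monogamy then means that all people of one type marry people of one type, so that the matching is a map. Here Dantzig's argument fails. Spread a unit mass of men uniformly over $(0,1)$ and a unit mass of women uniformly over $(0,2)$, and let the marriage of $x$ to $y$ have social value $-(y-x)^2(y-x-1)^2$. The only optimal matching divides each type $x$ equally between $x$ and $x+1$.

Brenier [6] restored monogamy for the social value $x\cdot y$. Gangbo and Levin extended his theorem to values satisfying a *twist condition*, and this result underlies the theory of multidimensional matching with transfers (see [9]). There is a similar condition for imperfect transfers (see [15]). In both settings a person's payoff is an upper envelope of smooth functions, and its gradient identifies the spouse.

We know of no such theorem for general preferences in Gale and Shapley's model, where no money changes hands. Greinecker and Kah [14] proved that stable matchings exist as measures. Echenique et al. [11] related them to optimal transport when husband and wife receive the same utility, and they report work of Pęski describing one such market by partial differential equations. The Gauss map transport of Bogachev and Kolesnikov [5] can be read as a monogamous stable matching in which one side agrees on its ranking of the other. In general, however, no objective function is given, payoffs may jump, and there is no rate at which one spouse's utility converts into the other's.

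In this paper, we show that stability creates such a rate. Throughout, types have densities, all marriages are acceptable, and utilities are continuously differentiable and non-satiated. We prove that payoffs are approximately differentiable at almost every couple, and that the couple satisfies the first-order conditions of a market with transfers at some exchange rate of its own. This leads to an ordinal twist condition under which every stable matching is monogamous (Theorem 1). For nondegenerate $C^2$ utilities, no weaker condition works for all densities (Theorem 2).

Under the twist condition, Vande Vate's theorem survives where Dantzig's does not: his linear program has a monogamous optimal solution for *every* bounded continuous social value (Theorem 3). Moreover, its feasible region is a single point for all but countably many sex ratios. In the linear attribute model with independent tastes, it is a single point for every sex ratio (Theorem 4).

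## 2. A transportation formulation

The types of men and women form open sets $X\subseteq\mathbb R^d$ and $Y\subseteq\mathbb R^e$. The populations are finite nonzero measures $\mu$ and $\nu$ with densities $f$ and $g$. If man $x$ marries woman $y$, he receives $u(x,y)$ and she receives $v(x,y)$. Everyone prefers any marriage to none. We assume that $u$ and $v$ are $C^1$ and *non-satiated*:

$$\nabla_y u(x,y)\ne0\quad\text{and}\quad\nabla_x v(x,y)\neq0\qquad\text{for each }(x,y)\in X\times Y.$$

We call such a market *smooth*, and all our results concern smooth markets. The densities need not be continuous or bounded, and their supports need not be connected.

Only the order of utilities matters, so after composing with the logistic function we may suppose that $0<u,v<1$. A single person is married to an isolated point $\emptyset$ and receives $0$. Let $Z$ be $(X\cup\{\emptyset\})\times(Y\cup\{\emptyset\})$ with $(\emptyset,\emptyset)$ removed, and call the points of $X\times Y$ *couples*. A *matching* is a non-negative measure $\pi$ on $Z$ such that

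$$\pi\{(x,y):x\in A\}=\mu(A)\quad\text{for each Borel }A\subseteq X,\tag{1}$$

$$\pi\{(x,y):y\in B\}=\nu(B)\quad\text{for each Borel }B\subseteq Y.\tag{2}$$

It is *monogamous for the men* if there is a measurable map $T:X\to Y\cup\{\emptyset\}$ with $y=T(x)$ at $\pi$-almost every point having $x\in X$. It is *monogamous* if the corresponding statement also holds for the women.

Two points $(x,y')$ and $(x',y)$ of $Z$, with $x\in X$ and $y\in Y$, *conflict* if $u(x,y)>u(x,y')$ and $v(x,y)>v(x',y)$. Following [14], a matching is *stable* if no two points of its support conflict. Since conflict is an open condition, it is equivalent to ask that the conflicting pairs be $\pi\otimes\pi$-null.

Write $\pi_x$ for the conditional distribution of the spouse of man $x$, and $\pi_y$ for that of the spouse of woman $y$. In this notation, Vande Vate's stability constraints read

$$\pi_y\{x':v(x',y)<v(x,y)\}-\pi_x\{y':u(x,y')>u(x,y)\}\le0\quad\text{for }\mu\otimes\nu\text{-almost every }(x,y).\tag{3}$$

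Integrating (3) over a Borel subset of $X\times Y$ gives an inequality $\int k\,d\pi\le0$, where $k$ is bounded and does not depend on $\pi$. These inequalities together are equivalent to (3). Thus, (1)–(3) is a linear system, and every mixture of solutions is a solution.

The following lemma is essentially due to Greinecker and Kah [14]. The approximating populations need not have densities.

**Lemma 1.** *Suppose $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly, and $\pi_n$ is stable for $(\mu_n,\nu_n)$. Then a subsequence of $(\pi_n)$ converges weakly to a stable matching for $(\mu,\nu)$. In particular, the stable matchings for $(\mu,\nu)$ form a nonempty weakly compact set.*

**Proof.** The marginals are tight and have bounded mass, so the same is true of the $\pi_n$. By Prokhorov's theorem a subsequence converges, and its limit satisfies (1) and (2). Suppose two points in the support of the limit conflict. They have neighborhoods that conflict pointwise, and both neighborhoods meet the support of $\pi_n$ for large $n$, a contradiction.

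For existence, approximate by finite markets with mass $1/n$ per person, break ties arbitrarily, and apply [13]. □

## 3. A differential formulation

The *payoffs* of a stable matching $\pi$ are

$$U(x)=\inf\{u(x,y):(x,y)\in\operatorname{supp}\pi\},\qquad V(y)=\inf\{v(x,y):(x,y)\in\operatorname{supp}\pi\},$$

where an empty infimum is $1$. These are Borel functions, since their strict sublevel sets are $\sigma$-compact. Stability says that

$$\text{no }(x,y)\in X\times Y\text{ has both }u(x,y)>U(x)\text{ and }v(x,y)>V(y).\tag{4}$$

A function is *approximately continuous*, or *approximately differentiable*, at a point if it is continuous, or differentiable, there along some set having Lebesgue density one at that point. In the second case the gradient is unique. Almost every point of a measurable set is a point of density one, and a measurable function is approximately continuous almost everywhere [12].

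We first show that (4) excludes even those elopements to which one party is indifferent.

**Lemma 2.** *Let $U$ and $V$ be any real Borel functions for which $N=\{(x,y):u(x,y)>U(x),\ v(x,y)>V(y)\}$ is $\mu\otimes\nu$-null. There are sets $X_0$ and $Y_0$ of full $\mu$- and $\nu$-measure such that, on $X_0\times Y_0$, the inequalities $u(x,y)\ge U(x)$ and $v(x,y)\ge V(y)$ hold together only if both are equalities.*

**Proof.** Let $X_0$ consist of the density points of $\{f>0\}$ at which $U$ is approximately continuous, and define $Y_0$ likewise. By symmetry, it suffices to rule out a pair in $X_0\times Y_0$ with $u(x,y)>U(x)$ and $v(x,y)\ge V(y)$. Consider the following conditions on $x'$:

(i) $u(x',y)>U(x')$;

(ii) the section $\{y':(x',y')\in N\}$ is $\nu$-null;

(iii) $v(x',y)>v(x,y)$.

The first two hold on sets of density one at $x$. By non-satiation, the third holds on a set of density $1/2$. Hence some $x'$ satisfies all three.

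By (i), (iii) and the approximate continuity of $V$, the section in (ii) has density one at $y$. So does $\{g>0\}$. The section therefore has positive $\nu$-measure, a contradiction. □

Each couple in the support of a stable matching has $u\ge U$ and $v\ge V$, and each single person in the support has payoff $0$. Thus, Lemma 2 gives equal treatment: at $\pi$-almost every point of $Z$,

$$u(x,y)=U(x)\ \text{ if }x\in X,\qquad v(x,y)=V(y)\ \text{ if }y\in Y.\tag{5}$$

Payoffs may be discontinuous. However, a man who is slightly more attractive than $x$ in the eyes of $x$'s wife could marry her, and so cannot do much worse than $x$. This bounds $U$ from one side, in a set of directions that depends on the unknown wife. The next lemma shows that such a bound is enough. We use the theorem of Chabrillac and Crouzeix [8] that a real function on an open box, nondecreasing in each coordinate, is measurable and almost everywhere differentiable.

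**Lemma 3.** *If $\pi$ is stable, then for $\pi$-almost every couple $(x,y)$, $U$ is approximately differentiable at $x$ and $V$ is approximately differentiable at $y$.*

**Proof.** Fix a basis of $\mathbb R^d$ consisting of rational vectors. Coordinates, partial derivatives and the order $x'\ge x$ refer to this basis, and $\sigma(x)$ denotes the sum of the coordinates of $x$. Fix also a positive integer $k$ and a bounded open box $B\subseteq X$ with rational corners. For $x\in B$, let

$$\Phi(x)=\inf\{U(x')+k\sigma(x'):x'\in B,\ x'\ge x\}.$$

The function $\Phi$ is bounded and nondecreasing, hence measurable and almost everywhere differentiable. Let $E=\{x\in B:U(x)=\Phi(x)-k\sigma(x)\}$. Then $U$ is approximately differentiable at each point of $E$ at which $E$ has density one and $\Phi$ is differentiable, that is, at almost every point of $E$.

There are countably many sets $E$. By (5), it suffices to show that they cover each $x$ belonging to a couple $(x,y)\in\operatorname{supp}\pi$ with $u(x,y)=U(x)$.

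Since $\nabla_xv(x,y)\ne0$, we can choose the basis so that every partial derivative of $v(\cdot,y)$ is positive at $x$. Choose $B\ni x$ and $k$ so that, throughout $B$, these derivatives remain positive and those of $u(\cdot,y)$ are at least $-k$. If $x'\in B$, $x'\ge x$ and $x'\ne x$, then $v(x',y)>v(x,y)\ge V(y)$. By (4),

$$U(x')\ge u(x',y)\ge U(x)-k\,(\sigma(x')-\sigma(x)).$$

Thus, the infimum defining $\Phi(x)$ is attained at $x$, and $x\in E$. The argument for $V$ is the same. □

We can now differentiate the stability condition.

**Lemma 4.** *If $\pi$ is stable, then for $\pi$-almost every couple $(x,y)$ there is a number $\lambda\in(0,\infty)$ such that*

$$\nabla U(x)=\nabla_xu(x,y)+\lambda\nabla_xv(x,y),\qquad\nabla V(y)=\nabla_yv(x,y)+\lambda^{-1}\nabla_yu(x,y).\tag{6}$$

**Proof.** Take a couple satisfying (5) and the conclusion of Lemma 3. The functions $u-U$ and $v-V$ on $X\times Y$ vanish at this couple. A product of sets of density one has density one, so both functions are approximately differentiable there, with gradients

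$$a=(\nabla_xu-\nabla U,\ \nabla_yu),\qquad b=(\nabla_xv,\ \nabla_yv-\nabla V).$$

By non-satiation, neither vector is zero. Suppose $a$ is not a negative multiple of $b$. Then $a/|a|+b/|b|$ has positive inner product with both, and so does every direction in a narrow cone around it. This cone, placed at $(x,y)$, meets each set of density one arbitrarily near its vertex. We obtain a point at which $u-U$ and $v-V$ are both positive, contrary to (4). Hence $a=-\lambda b$ with $\lambda>0$, which is (6). □

Equations (6) are the first-order conditions of a market in which one unit of the wife's utility converts into $\lambda$ units of the husband's. They suggest the following *twist condition*.

**(T)** For each $x\in X$, the map

$$(y,\lambda)\mapsto\big(u(x,y),\ \nabla_xu(x,y)+\lambda\nabla_xv(x,y)\big)\tag{7}$$

is one-to-one on $Y\times(0,\infty)$.

The market is *twisted* if (T) also holds with the sexes exchanged. These conditions are unaffected by smooth changes of coordinates, or by composing $u$ and $v$ with functions having positive derivatives.

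**Theorem 1.** *In a smooth market satisfying* (T), *every stable matching is monogamous for the men, and two stable matchings whose payoffs $U$ agree $\mu$-almost everywhere are equal. In a smooth twisted market, every stable matching is monogamous.*

**Proof.** By (5), almost every man with $U(x)=0$ is single and almost every man with $U(x)>0$ is married. In the second case, (5) and Lemma 4 show that $\pi_x$ is concentrated on those $y$ for which (7) takes the value $(U(x),\nabla U(x))$ at some $\lambda$. By (T), there is only one such $y$. Thus, $\pi_x$ is a point mass for almost every $x$, and this defines a measurable map $T$.

Two payoff functions that agree $\mu$-almost everywhere have the same approximate gradient at almost every married man. They therefore give the same map $T$. The distribution of single women is then fixed by (2). The last assertion follows by exchanging the sexes. □

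The following markets are twisted, whatever the densities. We give the utilities before rescaling.

**Example 1.** In the *attribute model* [4], a man $x=(p,\alpha)$ has attributes $p\in\mathbb R^k$ and a taste $\alpha$ on the unit sphere of $\mathbb R^k$, where $k\ge2$. A woman $y=(q,\beta)$ is described in the same way, and $u=\alpha\cdot q$, $v=\beta\cdot p$. (Deleting one point identifies the sphere with $\mathbb R^{k-1}$.) The vector in (7) consists of $\lambda\beta$ and the component of $q$ orthogonal to $\alpha$. The number $u$ supplies the remaining component of $q$. Attributes and tastes may be correlated.

**Example 2.** Let $X=Y=(0,\infty)^d$, $u=\sum a_ix_iy_i$ and $v=\sum b_ix_iy_i$, with all weights positive. If the vector in (7) is $\xi$, then $y_i=\xi_i/(a_i+\lambda b_i)$. Along this curve $u$ is strictly decreasing in $\lambda$, so $u$ and $\xi$ determine $\lambda$ and $y$.

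**Example 3.** Let $X$ and $Y$ be disjoint open subsets of $\mathbb R^d$, and $u=v=-|x-y|^2$. Then (7) gives the length and the direction of $y-x$.

Without disjointness, Example 3 is satiated at $x=y$, and monogamy can fail (compare [11]). With men of density $2$ on $(0,1)$ and women of density $1$ on $(0,2)$, it is stable to divide each type $x$ equally between $x$ and $2-x$.

Condition (T) cannot be weakened either. Call the utilities *nondegenerate* if $d=e$, they are $C^2$, and the Jacobian of (7) with respect to $(y,\lambda)$ is everywhere nonsingular.

**Theorem 2.** *Suppose the utilities are non-satiated and nondegenerate, and* (T) *fails. Then there are populations with densities and a stable matching in which every type of man present is divided equally between two types of women.*

**Proof.** See Appendix. □

Theorem 1 also applies to roommates. Take $X=Y$, $\mu=\nu$ and $v(x,y)=u(y,x)$, and ask for a stable matching that is symmetric in its two coordinates. Finite roommates problems may have no stable solution. With a continuum, solutions are known to exist as measures [7]. We obtain a pairing of types.

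**Corollary 1.** *A smooth roommates market satisfying* (T) *has a stable matching given by a $\mu$-preserving map $T:X\to X$ with $T(T(x))=x$ almost everywhere.*

**Proof.** By Tan's theorem [19], any finite roommates problem with strict preferences has symmetric weights $w_{ij}\in\{0,\frac12,1\}$, $i\ne j$, with two properties. Each person has total weight at most one. In each pair, some member has total weight one on people he likes at least as well as the other member.

Apply this to finite approximations of $\mu$, breaking ties arbitrarily and assigning unused weight to $\emptyset$. As in Lemma 1, a subsequence converges to a symmetric matching. The limit is stable, because neighborhoods of two conflicting points would eventually each contain many people, and we could choose a different person from each.

There are no singles, since by symmetry there would be singles on both sides, and they would conflict. By Theorem 1 and symmetry, $y=T(x)$ and $x=T(y)$ almost everywhere. □

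## 4. A linear programming formulation

We now return to (1)–(3). The constraints (3) are imposed only on almost every pair, whereas a monogamous matching lives on a $\mu\otimes\nu$-null set. Lemma 2 lets us carry the constraints onto that null set. The complementary slackness of Roth et al. [17] and the rounding of Teo and Sethuraman [20] then extend to the continuum.

**Theorem 3.** *In a smooth market, the non-negative solutions of* (1)–(3) *are exactly the mixtures $\int_0^1\pi_\theta\,d\theta$ of stable matchings. If* (T) *holds, the extreme points are exactly the stable matchings, and for each bounded continuous social value $c$ on $Z$, the linear program*

$$\max\int c\,d\pi\qquad\text{s.t. (1)–(3)},\quad\pi\ge0,$$

*has an optimal solution that is stable and monogamous for the men. If the market is twisted, this solution is monogamous.*

**Proof.** See Appendix. □

How large is the feasible region? Uniqueness is known to be typical when there are finitely many types [3] or finitely many colleges [2], and Ashlagi et al. [1] showed that unequal numbers shrink the stable set under uniformly random preferences. To vary the sex ratio in our model, we use a form of the classical decomposition lemma [16].

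**Lemma 5.** *Let $t\ge1$. Let $\pi$ be stable for $(\mu,\nu)$ with payoffs $U,V$, and let $\pi'$ be stable for $(t\mu,\nu)$ with payoffs $U',V'$. Put $S=\{U'>U\}$ and $R=\{V'<V\}$. If $t>1$, then $\mu(S)=0$. If $t=1$, then in both matchings almost every member of $S$ marries into $R$, and almost every member of $R$ marries into $S$.*

**Proof.** At $\pi'$-almost every point with $x\in S$, we have $u(x,y)=U'(x)>U(x)$, so $y\ne\emptyset$. Lemma 2, applied to $U$ and $V$, gives $V'(y)=v(x,y)<V(y)$. Thus, $\pi'$ marries $S$ into $R$. In the same way, Lemma 2 applied to $U'$ and $V'$ shows that $\pi$ marries $R$ into $S$. Hence $t\mu(S)\le\nu(R)\le\mu(S)$, and both claims follow. □

**Theorem 4.** *In a smooth market satisfying* (T), *the populations $t\mu$ and $\nu$ have exactly one stable matching, which is then the only non-negative solution of* (1)–(3) *for these populations, in each of the following cases:*

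(a) *for all but countably many $t>0$;*

(b) *for every $t>0$, if $u=v$;*

(c) *for every $t>0$, in Example 1, if attributes and tastes are independent on each side.*

**Proof.** By Theorems 1 and 3, it suffices to show that $U$ is unique.

For (a), choose a stable payoff $U^t$ for each $t$, and let $\varphi(t)=\int U^t\,d\mu$. By Lemma 5, $\varphi$ is nonincreasing. Moreover, if $t_1<t<t_2$, any two stable payoffs $U$ and $U'$ at $t$ lie between $U^{t_2}$ and $U^{t_1}$ almost everywhere. Hence $\int|U-U'|\,d\mu\le\varphi(t_1)-\varphi(t_2)$. Thus, $U=U'$ unless $t$ is one of the countably many discontinuities of $\varphi$.

For (b), absorb $t$ into $\mu$ and apply Lemma 5 to two stable matchings. Spouses have equal payoffs, so $\int_S(U'-U)\,d\mu=\int_R(V'-V)\,d\nu\le0$. Thus, $\mu(S)=0$, and by symmetry $U=U'$.

For (c), see Appendix. □

The matching in case (c) has a simple description. Let the men's tastes arrive at a constant rate, each removing its favorite among the women's remaining attribute vectors. Separately, let the women's tastes remove the men's attribute vectors at the same rate. If $\alpha$ removes $q$ at the moment when $\beta$ removes $p$, then $(p,\alpha)$ marries $(q,\beta)$.

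For positive densities, with attributes in a convex body, each of these two processes may be taken to be the transport of Bogachev and Kolesnikov [5]. They showed that the remaining vectors form a convex set whose boundary, in the smooth case, moves by Gauss curvature weighted by the densities. In that setting, the stable matching consists of two Gauss curvature flows run side by side.

The exceptions in (a) do occur.

**Example 4.** In Example 1, let $e_1$ and $e_2$ be orthonormal. Place four small clusters of equal mass: men near $(e_1,e_1)$ and $(e_2,e_2)$, and women near $(e_1,e_2)$ and $(e_2,e_1)$. Pair each cluster of men with the cluster of women it prefers, and match stably within each pair. The result is stable. So is the different matching obtained from the women's preferences.

Uniqueness and monogamy together determine approximately who marries whom in a large finite market.

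**Corollary 2.** *Suppose a smooth market satisfying* (T) *has a unique stable matching, with map $T$. Form the $n$th finite market from the first $\lfloor n\mu(X)\rfloor$ men and $\lfloor n\nu(Y)\rfloor$ women of independent sequences drawn from the normalized populations. Almost surely, for each $\varepsilon>0$, the fraction of men $x$ whose spouse is at distance at least $\varepsilon$ from $T(x)$ tends to zero, uniformly over the stable matchings of the $n$th market. (Here $\emptyset$ is infinitely far from $Y$.)*

**Proof.** By Lusin's theorem, there are compact sets $K_j$ on which $T$ is continuous, with $\mu(X\setminus K_j)<1/j$. Give each person mass $1/n$. Almost surely, the empirical populations converge weakly, and the mass of men outside each $K_j$ converges to $\mu(X\setminus K_j)$.

By Lemma 1 and uniqueness, every sequence of stable matchings $\pi_n$ then converges to the stable matching $\pi$. The set $\{(x,y):x\in K_j,\ \operatorname{dist}(y,T(x))\ge\varepsilon\}$ is closed and $\pi$-null, so its $\pi_n$-measure tends to zero. Now let $j\to\infty$. □

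## 5. Conclusions

In a continuum, the assignment problem favors monogamy only for suitable social values. In a smooth twisted market, stability enforces it whatever the social value may be. Outside a countable set of sex ratios, stability also leaves nothing to optimize: in large samples the male-optimal, female-optimal and socially optimal stable matchings approach the same map.

Two questions remain open. We have proved that $T$ is measurable, and we do not know when it is continuous. We also do not know whether exceptional ratios occur in Example 1 when attributes range over convex bodies and the joint densities of attributes and tastes are bounded above and away from zero.

## Appendix

**Proof of Theorem 2.** Suppose that at $x_0$ the map (7) takes the same value $(a,\xi)$ at distinct points $(y_1,\lambda_1)$ and $(y_2,\lambda_2)$. Since $\nabla_xv\ne0$, we have $y_1\ne y_2$. Choose $K$ larger than the norm of $D^2_{xx}u+\lambda D^2_{xx}v$ on neighborhoods of the two points $(x_0,y_i,\lambda_i)$. Let

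$$W(x)=a+\xi\cdot(x-x_0)+\tfrac K2|x-x_0|^2.$$

By the implicit function theorem, there are $C^1$ functions $T_i(x)$ and $\lambda_i(x)>0$ near $x_0$, equal to $y_i$ and $\lambda_i$ at $x_0$, such that

$$u(x,T_i(x))=W(x),\qquad\nabla_xu(x,T_i(x))+\lambda_i(x)\nabla_xv(x,T_i(x))=\nabla W(x).\tag{8}$$

We claim that $DT_i(x_0)$ is nonsingular. Suppose $DT_i(x_0)h=0$, and differentiate (8) at $x_0$ in the direction $h$. The first equation gives $\nabla_xu\cdot h=\nabla W\cdot h$, and hence $\nabla_xv\cdot h=0$. The second gives

$$(D^2_{xx}u+\lambda_iD^2_{xx}v-KI)\,h+(\nabla\lambda_i\cdot h)\,\nabla_xv=0.$$

Take the inner product with $h$. The last term vanishes and the matrix is negative definite, so $h=0$.

Choose a closed ball $B$ about $x_0$ small enough that $T_1$ and $T_2$ are diffeomorphisms near $B$ with disjoint images, and that $(x',T_i(x),\lambda_i(x))$ lies in the chosen neighborhood for all $x,x'\in B$. Let $\mu$ be Lebesgue measure on $B$, and let $\pi$ divide each $x$ equally between $T_1(x)$ and $T_2(x)$. The resulting population of women has a density.

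Fix $x\in B$, $y=T_i(x)$ and $\lambda=\lambda_i(x)$. The function $u(\cdot,y)+\lambda v(\cdot,y)-W$ is concave on $B$, and by (8) it is stationary at $x$. Therefore, for each $x'\in B$,

$$[u(x',y)-W(x')]+\lambda\,[v(x',y)-v(x,y)]\le0.$$

Both wives of $x'$ give him $W(x')$, and the two brackets cannot both be positive. Thus, $\pi$ is stable. □

**Proof of Theorem 3.** Let $\pi$ be stable. By (5), for almost every pair the two terms of (3) are the indicators of $V(y)<v(x,y)$ and $U(x)>u(x,y)$. By Lemma 2, the first event implies the second. Thus, stable matchings and their mixtures satisfy (1)–(3).

Conversely, let $\pi\ge0$ satisfy (1)–(3). Write

$$F(x,a)=\pi_x\{u(x,\cdot)\le a\},\qquad G(y,b)=\pi_y\{v(\cdot,y)\le b\},$$

and define $F^-$ and $G^-$ with strict inequalities. When the arguments are omitted, these functions are evaluated at $a=u(x,y)$ and $b=v(x,y)$. By (3),

$$F^-+G^-\le1\qquad\mu\otimes\nu\text{-almost everywhere.}\tag{9}$$

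For $\theta,\eta\in(0,1)$, define the quantiles

$$U_\theta(x)=\min\{a:F(x,a)\ge\theta\},\qquad V_\eta(y)=\min\{b:G(y,b)\ge\eta\}.$$

Observe that

$$u(x,y)>U_\theta(x)\ \text{ implies }\ F^-\ge\theta,\qquad v(x,y)>V_\eta(y)\ \text{ implies }\ G^-\ge\eta.\tag{10}$$

We first show that

$$F+G^-\le1\quad\text{and}\quad F^-+G\le1\qquad\text{for }\pi\text{-almost every couple.}\tag{11}$$

By (9) and (10), Lemma 2 applies to $U_\theta$ and $V_\eta$ whenever $\theta+\eta>1$. Intersect the resulting sets over all such rational $\theta$ and $\eta$. This gives sets $X_0$ and $Y_0$ of full measure, and $\pi$-almost every couple lies in their product.

Suppose $F+G^->1$ at a point of $X_0\times Y_0$. Choose rationals $\theta<F$ and $\eta<G^-$ with $\theta+\eta>1$. Then $u(x,y)\ge U_\theta(x)$ and $v(x,y)>V_\eta(y)$, contrary to Lemma 2. The other inequality in (11) is symmetric.

Next, attach to each point of $Z$ an independent number $\omega$, uniform on $(0,1)$. Let

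$$\theta=(1-\omega)F^-+\omega F\ \text{ if }x\in X,\qquad\eta=\omega G^-+(1-\omega)G\ \text{ if }y\in Y.$$

This is the distributional transform [18]: given $x$, the variable $\theta$ is uniform on $(0,1)$ and $u(x,y)=U_\theta(x)$ almost surely. Likewise, given $y$, the variable $\eta$ is uniform and $v(x,y)=V_\eta(y)$. By (11), $\theta+\eta\le1$ for almost every couple.

Let $C$ be the total mass of couples, and let $r(x)=\pi_x\{\emptyset\}$. Almost surely, man $x$ is married exactly when $\theta>r(x)$. The integral of $\theta$ over the couples is therefore

$$\int\tfrac12(1-r^2)\,d\mu\ \ge\ \int\tfrac12(1-r)\,d\mu=\tfrac12C.$$

The same bound holds for $\eta$. Hence $\theta+\eta=1$ for almost every couple. For single women, define $\theta=1-\eta$.

Now disintegrate with respect to $\theta$, obtaining $\pi=\int_0^1\pi_\theta\,d\theta$. Since $\theta$ is uniform given $x$, and also given $y$, almost every $\pi_\theta$ satisfies (1) and (2). Under $\pi_\theta$, almost every man receives $U_\theta(x)$ and almost every woman receives $V_{1-\theta}(y)$.

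By (10), a pair satisfying (9) can have both $u>U_\theta$ and $v>V_{1-\theta}$ only for the single value $\theta=F^-$. By Fubini's theorem, for almost every $\theta$ such pairs are $\mu\otimes\nu$-null. The conflicts of $\pi_\theta$ are then $\pi_\theta\otimes\pi_\theta$-null, so $\pi_\theta$ is stable. This proves the first assertion.

If $\pi$ is an extreme point, splitting the mixture at $s\in(0,1)$ gives $\int_0^s\pi_\theta\,d\theta=s\pi$. Hence $\pi_\theta=\pi$ for almost every $\theta$, and $\pi$ is stable.

Conversely, suppose (T) holds and a stable matching is a proper convex combination of two matchings. Both must send $x$ to $T(x)$, so by (1) and (2) they coincide. Thus, each stable matching is extreme.

Finally, by Lemma 1, $\int c\,d\pi$ attains its maximum over the stable matchings, and no mixture does better. Theorem 1 completes the proof. □

**Proof of Theorem 4(c).** Absorb $t$ into $\mu$. By scaling and symmetry, suppose that $\nu(Y)=1\le\mu(X)$. Write $\mu=P\otimes A$ and $\nu=Q\otimes B$, where $A$ and $B$ are the probability distributions of the tastes.

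Consider an auxiliary market of *choosers* and *objects*. A chooser $(s,\alpha)$ has a time $s$, uniform on $(0,1)$, and an independent taste with distribution $A$. The objects $q$ have distribution $Q$. A chooser receives $\alpha\cdot q$ and an object receives $1-s$. Form a second auxiliary market in the same way from $B$ and $P$.

Both markets are smooth, so each has a stable matching; fix one in each. Almost every chooser is matched, since otherwise some objects would be single too, giving a conflict.

By (5), almost every object is taken at a single time, written $\tau(q)$ or $\tau(p)$. We put $\tau=1$ for objects never taken. By Lemma 2, outside null sets of choosers and objects,

$$\text{a chooser at time }s\text{ strictly prefers an object to his own only if that object has }\tau<s.\tag{12}$$

Define $\pi$ as follows. Draw $s$ uniformly. Given $s$, draw $(\alpha,q)$ from the first auxiliary matching and, independently, $(\beta,p)$ from the second. Marry $(p,\alpha)$ to $(q,\beta)$. Give the untaken vectors $p$ independent tastes with distribution $A$, and leave these men single.

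The taste $\alpha$ is independent of $s$, and conditionally independent of $p$ given $s$, so it is independent of $p$. Likewise, $\beta$ is independent of $q$. Thus, $\pi$ satisfies (1) and (2), and its couples have $\tau(p)=\tau(q)$.

For married men, $(\tau(p),\alpha)$ is distributed as a chooser, and the same holds for $(\tau(q),\beta)$. By (12), outside null sets of men and women:

(i) if a married man $(p,\alpha)$ strictly prefers $(q,\beta)$ to his wife, then $\tau(q)<\tau(p)$;

(ii) if a woman $(q,\beta)$ strictly prefers $(p,\alpha)$ to her husband, then $\tau(p)<\tau(q)$, and in particular that man is married.

These conclusions are incompatible, so $\pi$ is stable.

Let $\pi'$ be any stable matching, and take $S$ and $R$ as in Lemma 5. Since $\pi$ marries $S$ to $R$, we have $\int_S\tau(p)\,d\mu=\int_R\tau(q)\,d\nu$. The matching $\pi'$ also marries $S$ to $R$, but by (i) these couples have $\tau(q)<\tau(p)$. Hence $\mu(S)=0$.

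Exchanging $\pi$ and $\pi'$ in Lemma 5 and using (ii) shows in the same way that $\mu\{U'<U\}=0$. Thus, $U'=U$ almost everywhere. □
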